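# Approximately Secure Computation of Randomized Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-honest users hold correlated inputs, and one of them must output a randomized function of both. Kilian and Data characterized when this is possible with perfect security. We ask how small the security error can be when their condition fails, and how it grows with the number of instances. Alphabets are finite and errors are averaged over the input distribution. All constants are independent of the alphabets and of the number of rounds.

Let $\Delta$ be the total variation distance from the joint distribution of inputs and output to the set of distributions that satisfy the condition. For one instance the least error is $\Theta(\Delta)$, and one deterministic message attains this order. For $n$ independent instances every protocol has error at least $1-\exp(-c(\sqrt n\,\Delta+n\Delta^2))$. A family of deterministic Boolean functions meets this bound for all $n$, up to the value of $c$. For every problem, a single-letter quantity gives the number of instances computable with error $1/2$, up to constant factors. For independent inputs we determine the order of the error for every $n$.

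## I. Introduction

In secure computation, users who do not trust each other evaluate a function of their data, and each should learn only what its own input and output reveal [1]. With two computationally unbounded users, few functions can be computed in this way. The deterministic ones were identified by Kushilevitz [2] and Beaver [3] for perfect security, and by Maji, Prabhakaran and Rosulek [4] for statistical security. Randomized functions with outputs for both users are studied in [8], [9].

We consider the case where only Bob produces an output. Kilian [5] characterized the securely computable randomized functions of this kind. Data [6] extended the characterization to input distributions with arbitrary support. His condition links two inputs of Alice if Bob can see the same input and output under both, and requires the function to be constant, in a suitable sense, along *chains* of links. He also showed that computing many instances with vanishing error and vanishing normalized leakage makes no new function computable; see also [7], [8].

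These results concern a fixed function and an error tending to zero, and the asymptotic ones rest on compactness. They do not say how insecure a protocol must be when the condition fails. The chains make this question delicate. A protocol can afford a small discrepancy at each link, and the discrepancies can accumulate along a long chain. Interaction and block coding might also help. We have not found the question treated before.

Write $p$ for the joint distribution of the inputs and the output, $\varepsilon(p)$ for the least security error, and $\Delta(p)$ for the distance from $p$ to the distributions that satisfy Data's condition. The input distribution may be perturbed in measuring this distance. Our results are as follows.

In Section III we show that $\Delta/4\le\varepsilon\le3\Delta$. One deterministic message comes within a factor of four of every interactive protocol. At the price of a further constant factor and small additive terms, this message need be only slightly longer than the transcript of any protocol that has no privacy at all.

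In Section IV we consider $n$ instances. We define a single-letter quantity $\tau(p)$ and show that the error reaches $1/2$ after $\Theta(1/\tau)$ instances. We then prove the lower bound stated in the abstract. It implies that a protocol for $n$ instances with error $\varepsilon\le1/2$ places $p$ within $O(\varepsilon/\sqrt n)$ of a perfectly securely computable distribution.

In Section V we give an explicit formula, up to constants, for independent inputs. For deterministic functions of such inputs the error grows linearly in $n$ until it is constant. With correlated inputs it can grow like $\sqrt n$, and approximating $\varepsilon(p)$ is as hard as approximating correlation clustering.

The closest results in form concern parallel repetition of games. Raz [10] found square-root growth in the odd-cycle game, on which our example is modelled. Barak et al. [11] explained it through Hellinger distance, and Dinur and Steurer [12] proved a matching bound for projection games. Those theorems do not apply directly here. Bob may decode a block jointly, as in Slepian–Wolf coding, so a protocol for $n$ instances need not give a strategy for a repeated game. We borrow correlated sampling from [13], the merging of partial assignments from [11], [12], and the change-of-measure method from Tyagi and Watanabe [14].

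## II. Preliminaries

**Protocol.** A problem is a distribution $p=p_{XY}p_{Z|XY}$ on finite alphabets. Alice holds $X$, Bob holds $Y$, and Bob is to output $Z$. The users have private randomness and may exchange any number of messages. The transcript $M$ takes values in a countable set. The inputs, the actual output and the transcript have a distribution of the form
$$r(x,y,z,m)=p(x,y)\,r(m|x,y)\,D(z|y,m),\tag{1}$$
where $D$ is Bob's decoder. Our lower bounds use no other property of a protocol.

**Notation.** We write $W=(Y,Z)$, and $p^n$ for the problem consisting of $n$ independent instances. We put $X^{<i}=(X_1,\dots,X_{i-1})$, and define $X^{\le i}$, $W^{>i}$, etc., likewise. Total variation distance is $\|\mu-\nu\|=\frac12\sum|\mu-\nu|$, and relative entropy is $\mathrm{KL}$. Information is measured in nats.

**Definition 1.** For simulators $S_A(m|x)$ and $S_B(m|w)$, let
$$P=p(x,w)S_A(m|x),\qquad Q=p(x,w)S_B(m|w).$$
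The *security error* of a protocol is the infimum, over simulators, of $1-\sum\min\{r,P,Q\}$. Its infimum over all protocols is $\varepsilon(p)$.

This is the least probability that the real execution and the two simulations fail to coincide under a coupling. For every distribution $\nu$,
$$\max\{\|r-P\|,\|r-Q\|,\|P-Q\|\}\le1-\sum\min\{r,P,Q\}\le\|\nu-r\|+\|\nu-P\|+\|\nu-Q\|.\tag{2}$$
So our error is within a factor of two of the customary $\max\{\|r-P\|,\|r-Q\|\}$. The latter can always be made at most $1/2$ by tossing a coin to decide which user reveals its input. Definition 1 remains informative when the error is large.

**Definition 2.** For a problem $q$, write $x\sim x'$ if $q(x,w)q(x',w)>0$ for some $w$, and let $\equiv$ be the equivalence relation generated by $\sim$. Call $q$ *trivial* if $q(\cdot|x,y)=q(\cdot|x',y)$ whenever $x\equiv x'$ and $q(x,y)q(x',y)>0$. Let $\Delta(p)$ be the infimum of $\|p-q\|$ over trivial $q$ on the same alphabets.

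By [6, Theorem 1], the trivial problems are exactly those computable with perfect security.

## III. One Instance

### A. Security Error

We compare all protocols with a simple class.

**Definition 3.** A *coloring* of $p$ consists of maps $f$ on $\mathcal X$ and $g$ on $\mathcal Y\times\mathcal Z$ into a common set of colors, and a decoder $D(z|y,m)$. Its *cost* is
$$\Pr[f(X)\ne g(W)]+\mathbb E\,\|p(\cdot|X,Y)-D(\cdot|Y,f(X))\|,$$
where $(X,W)\sim p$. The least cost is $\gamma(p)$.

A coloring defines a protocol: Alice sends $f(X)$ and Bob samples from $D$. With $f$ and $g$ as simulators, the two terms of the cost are $\|P-Q\|$ and $\|P-r\|$. By (2), the error of this protocol is at most the cost.

**Theorem 1.** *For every problem $p$,*
$$\varepsilon(p)\le\gamma(p)\le4\varepsilon(p),\qquad \Delta(p)\le\gamma(p)\le3\Delta(p).$$

*Proof.* We have just seen that $\varepsilon\le\gamma$.

**Bound $\gamma\le4\varepsilon$.** Fix a protocol and simulators, and put $\eta=1-\sum\min\{r,P,Q\}$. Let $R=p(x,y)S_A(m|x)D(z|y,m)$. By (1), $\|R-r\|=\|P_{XYM}-r_{XYM}\|\le\eta$. Hence $\|P-R\|\le2\eta$.

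We now use correlated sampling. Take independent unit exponential variables $E_m$. Let each distribution $\mu$ select the minimizer of $E_m/\mu(m)$, which has law $\mu$. Two distributions $\mu,\mu'$ that are positive at $m$ both select $m$ with probability
$$\Big(\sum_{m'}\max\Big\{\frac{\mu(m')}{\mu(m)},\frac{\mu'(m')}{\mu'(m)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(m),\mu'(m)\}}{1+\|\mu-\mu'\|}.$$
They therefore disagree with probability at most $2\|\mu-\mu'\|$.

Let $f(x)$ and $g(w)$ be the selections of $S_A(\cdot|x)$ and $S_B(\cdot|w)$. The expected cost of $(f,g,D)$ is at most $2\|P-Q\|+\|P-R\|\le4\eta$.

**Bound $\Delta\le\gamma$.** Take a coloring of cost $\gamma<1$, and set
$$\nu(x,y,z)=p(x,y)D(z|y,f(x))\,\mathbf 1\{f(x)=g(y,z)\}.$$
Then $\sum(p-\nu)_+\le\gamma$, so $\nu\neq0$. Normalize $\nu$ to a distribution $q$. Since $q\ge\nu$, we have $\|p-q\|\le\gamma$. Under $q$, the relation $x\sim x'$ forces $f(x)=f(x')$, and $q(\cdot|x,y)$ depends on $x$ only through $f(x)$. Thus $q$ is trivial.

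**Bound $\gamma\le3\Delta$.** Let $q$ be trivial. Let $f(x)$ be the class of $x$, and let $g(w)$ be the class of any $x$ with $q(x,w)>0$. Let $D(\cdot|y,m)$ be the common value of $q(\cdot|x,y)$ on the class $m$. Complete $g$ and $D$ arbitrarily where they are undefined.

Under $q$ we have $f(X)=g(W)$, so the first term of the cost is at most $\|p-q\|$. The second is $\|p-p_{XY}D\|\le\|p-q\|+\|q_{XY}-p_{XY}\|\le2\|p-q\|$. ∎

### B. Communication

For trivial problems the optimal secure rate equals the cut-set bound for computation without privacy [6], [8]. The following is a one-shot counterpart that holds for all problems.

**Theorem 2.** *Suppose a protocol exchanges at most $L$ bits and produces inputs and output with law $p'$, where $\|p'-p\|\le\delta$. It may use common randomness and need not be private. Then for every integer $k\ge1$ there is a protocol consisting of one deterministic message of $L+k+1$ bits whose security error is at most $12\varepsilon(p)+2\delta+2^{-k}$.*

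*Proof.* Sum the given decoder over its at most $2^L$ transcripts, average over the common randomness, and divide by $2^L$. This gives a subprobability $\sigma(z|y)$ with $p'(z|x,y)\le2^L\sigma(z|y)$.

Let $(f,g,D)$ be an optimal coloring of $p$, and define
$$\mathcal L_y=\big\{m:\ \sigma(\{z:g(y,z)=m\}\,|\,y)\ge2^{-L-1}\big\}.$$
Then $|\mathcal L_y|\le2^{L+1}$. If $f(x)\notin\mathcal L_y$, then under $p'(\cdot|x,y)$ we have $g(y,Z)\ne f(x)$ with probability at least $1/2$. The overall probability of this event under $p'$ is at most $\gamma+\delta$. Hence $\Pr[f(X)\notin\mathcal L_Y]\le2(\gamma+\delta)$.

Let $h$ be a uniformly random map from colors to strings of $L+k+1$ bits. Replace $f,g$ by $h\circ f,h\circ g$. Bob looks in $\mathcal L_Y$ for a color with the received hash, and applies $D$ to it. He recovers $f(X)$ except with probability $2(\gamma+\delta)+2^{-k}$. For some $h$, the new coloring thus has cost at most $3\gamma+2\delta+2^{-k}$. Now apply Theorem 1. ∎

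## IV. Multiple Instances

It is convenient to work with
$$K_n(p)=-\ln\big(1-\varepsilon(p^n)\big).$$
When $\varepsilon(p^n)\le1/2$, this lies between $\varepsilon(p^n)$ and $2\varepsilon(p^n)$.

### A. Single-Letter Bounds

**Definition 4.** Let
$$\tau(p)=\min_{q_{XYZU}}\Big[\mathrm{KL}(q_{XYZ}\|p)+I(U;W|X)+I(U;X|W)+I(X;Z|Y,U)\Big],$$
where the mutual informations are evaluated under $q$.

By the support lemma [15], it suffices to take $|\mathcal U|\le|\mathcal X||\mathcal Y||\mathcal Z|$. For constant $Y$, the three mutual informations are the coordinates of the tension region of [16].

**Theorem 3.** *For every $p$ and $n$, with $\tau=\tau(p)$,*
$$\frac{n\tau}{4}\le K_n(p)\le3n\tau+3\sqrt{\frac{n\tau}{2}}.$$
*The upper bound is attained by applying one randomized one-message protocol independently to each instance. Moreover, $\Delta(p)^2\le72\tau$.*

In particular, $\varepsilon(p^n)\le1/2$ when $n\tau\le1/20$, and $\varepsilon(p^n)>1/2$ when $n\tau\ge3$. For large $n$, the exponent $K_n/n$ is within constant factors of $\tau$.

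*Proof.* **Lower bound.** We follow the method of [14]. Fix a protocol for $p^n$ and simulators with $\sum\min\{r,P,Q\}=e^{-K}>0$. Let $q=e^K\min\{r,P,Q\}$. Its relative entropy from each of $r,P,Q$ is at most $K$. All information quantities below are evaluated under $q$.

For parts $A,B$ of $(X^n,Y^n,Z^n)$ and a further variable $V$, put
$$d(A|B;V)=\mathbb E_q\ln\frac{q(A|B,V)}{p^n(A|B)}=-H(A|B,V)-\mathbb E_q\ln p^n(A|B).$$
This is nonnegative, and it does not decrease when $V$ is enlarged. Expanding the relative entropies from $P$, $Q$ and $r$ by the chain rule, and using (1) for the last, gives
$$\mathrm{KL}(q_{X^n}\|p_X^n)+d(W^n|X^n;M)\le K,\qquad d(X^n|W^n;M)\le K,\qquad I(X^n;Z^n|Y^n,M)\le K.\tag{3}$$

Let $U_i=(M,X^{<i},W^{>i})$. The chain rule, applied once backwards and once forwards, gives
$$\sum_id(W_i|X_i;U_i)\le d(W^n|X^n;M),\qquad\sum_id(X_i|W_i;U_i)\le d(X^n|W^n;M).\tag{4}$$

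Let $V_i=(M,X^{<i},Y^{>i})$, which is a function of $U_i$. Telescoping the entropies $H(X^{\le i},Y^{>i}|M)$ yields
$$H(X^n|Y^n,M)-H(Y^n|X^n,M)=\sum_i\big[H(X_i|Y_i,V_i)-H(Y_i|X_i,V_i)\big].$$
The same identity holds with $d$ in place of $H$, because $\ln p^n$ is additive over coordinates. Also $d(Y^n|X^n;M)\le d(W^n|X^n;M)\le K$. Therefore
$$\sum_id(X_i|Y_i;U_i)\ge d(X^n|Y^n;M)-K.\tag{5}$$

Next,
$$I(X_i;Z_i|Y_i,U_i)=d(X_i|W_i;U_i)-d(X_i|Y_i;U_i)+\mathbb E_q\ln\frac{p(X_i|W_i)}{p(X_i|Y_i)},$$
and the corresponding identity holds for the whole block with $M$ in place of $U_i$. Summing over $i$ and using (3)–(5), we get
$$\sum_iI(X_i;Z_i|Y_i,U_i)\le I(X^n;Z^n|Y^n,M)+K\le2K.\tag{6}$$

Let $J$ be an independent uniform index. Evaluate Definition 4 at $(X_J,Y_J,Z_J)$ and $U=(J,U_J)$. Its first two terms add up to
$$\mathrm{KL}(q_{X_J}\|p_X)+\frac1n\sum_id(W_i|X_i;U_i).$$
This is at most $K/n$ by (3), (4) and $n\,\mathrm{KL}(q_{X_J}\|p_X)\le\mathrm{KL}(q_{X^n}\|p_X^n)$. The third term is at most $\frac1n\sum_i d(X_i|W_i;U_i)\le K/n$. The fourth is at most $2K/n$ by (6). Hence $\tau\le4K/n$.

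**Upper bound.** Let $q$ attain the minimum. Alice sends $U\sim q_{U|X}$, and Bob outputs a sample of $q_{Z|YU}$. Take $q_{U|X}$ and $q_{U|W}$ as simulators. For one instance,
$$\begin{aligned}
\mathrm{KL}(q\|P)&=\mathrm{KL}(q_{XW}\|p)+I(U;W|X),\\
\mathrm{KL}(q\|Q)&=\mathrm{KL}(q_{XW}\|p)+I(U;X|W),\\
\mathrm{KL}(q\|r)&=\mathrm{KL}(q_{XY}\|p_{XY})+I(U;Y|X)+I(X;Z|Y,U).
\end{aligned}$$
Each is at most $\tau$. Pinsker's inequality and (2) give $\varepsilon(p)\le3\sqrt{\tau/2}$, so $\Delta^2\le72\tau$ by Theorem 1.

For any distributions $\mu,\nu$, the inequality $\ln t\le t-1$ gives
$$\mathbb E_\mu\big(\ln\tfrac\mu\nu\big)_+\le\mathrm{KL}(\mu\|\nu)+\|\mu-\nu\|.\tag{7}$$
By Jensen's inequality, (7) and Pinsker's inequality,
$$\sum\min\{r^n,P^n,Q^n\}\ge\exp\Big(-\sum_{\nu\in\{r,P,Q\}}\mathbb E_{q^n}\big(\ln\tfrac{q^n}{\nu^n}\big)_+\Big)\ge e^{-3n\tau-3\sqrt{n\tau/2}}.\qquad∎$$

The lower bound also applies to the security criterion of [6], where it quantifies the impossibility result of that paper.

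**Corollary 4.** *Fix $\delta<1$. Suppose that for arbitrarily large $n$ there is a protocol for $p^n$ with $\|r_{X^nW^n}-p^n\|\le\delta$ in which $I_r(M;W^n|X^n)$ and $I_r(M;X^n|W^n)$ are at most $n\ell$. Then*
$$\ell\ge\frac{(1-\delta)\tau(p)}{8}\ge\frac{(1-\delta)\Delta(p)^2}{576}.$$

*Proof.* Use $r_{M|X^n}$ and $r_{M|W^n}$ as simulators. Let $\iota_A,\iota_B$ be the information densities whose means are the two leakages. Then
$$\min\{r,P,Q\}\ge r\cdot\min\{1,p^n/r_{X^nW^n}\}\cdot e^{-(\iota_A)_+-(\iota_B)_+}.$$
The middle factor lies in $[0,1]$ and has mean at least $1-\delta$ under $r$. By (7), each positive part has mean at most $n\ell+1$. Jensen's inequality, with the middle factor as a weight, gives
$$K_n\le\ln\frac1{1-\delta}+\frac{2(n\ell+1)}{1-\delta}.$$
Apply Theorem 3 and let $n\to\infty$. ∎

### B. Square-Root Growth

Theorem 3 gives $K_n=\Omega(n\Delta^2)$. For $n\ll\Delta^{-2}$ this is far from the best possible bound in terms of $\Delta$. The following lemma, proved in Appendix A, covers that range.

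**Lemma 1.** *If $\gamma(p^n)\le1/768$, then $\gamma(p)\le132000\,\gamma(p^n)/\sqrt n$.*

**Theorem 5.** *For every $p$ and $n$, with $\Delta=\Delta(p)$,*
$$K_n(p)\ge10^{-6}\big(\sqrt n\,\Delta+n\Delta^2\big).$$

*Proof.* Theorem 3 gives $n\Delta^2\le288K_n$. If $\varepsilon(p^n)\le1/3072$, then Theorem 1 and Lemma 1 give
$$\sqrt n\,\Delta\le528000\,\varepsilon(p^n)\le528000K_n.$$
Otherwise $K_n>1/3072$, and $\sqrt n\,\Delta\le\sqrt{288K_n}\le941K_n$. ∎

We have not tried to optimize the constant. Theorem 8 shows that nothing else in the bound can be improved.

## V. Independent and Correlated Inputs

### A. Independent Inputs

For independent inputs, a local test replaces the optimization over colorings. Draw $(X,W)\sim p$. Draw $X'\sim p_{X|W}(\cdot|W)$, conditionally independently of $X$, and draw an independent $Y'\sim p_Y$. Let $\mu_0$ be the law of $(X,X',Y',Z')$ when $Z'\sim p(\cdot|X,Y')$, and let $\mu_1$ be its law when $Z'\sim p(\cdot|X',Y')$.

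**Theorem 6.** *If $p_{XY}=p_Xp_Y$, then for every $n$,*
$$\tfrac18\|\mu_0^n-\mu_1^n\|\le\varepsilon(p^n)\le2\|\mu_0^n-\mu_1^n\|.$$
*If in addition $Z$ is a function of $(X,Y)$, then $\varepsilon(p^n)=\Theta(\min\{1,n\varepsilon(p)\})$.*

*Proof.* The problem $p^n$ also has independent inputs, and its two test distributions are $\mu_0^n$ and $\mu_1^n$. So we may take $n=1$. Put
$$\kappa=\|\mu_0-\mu_1\|=\mathbb E\,\|p(\cdot|X,Y')-p(\cdot|X',Y')\|.$$

**Lower bound.** Take any coloring. Since $(X',W)\sim p$, we have $\Pr[f(X)\ne f(X')]\le2\Pr[f(X)\ne g(W)]$. When $f(X)=f(X')$, apply the triangle inequality through $D(\cdot|Y',f(X))$. Both $(X,Y')$ and $(X',Y')$ have law $p_{XY}$, so $\kappa\le2\gamma(p)\le8\varepsilon(p)$.

**Upper bound.** Let $\rho(x'|x)=\sum_wp(w|x)p(x'|w)$. Alice sends $M\sim\rho(\cdot|X)$, and Bob outputs a sample of $p(\cdot|M,Y)$. With $S_A=\rho$ we have $\|P-r\|=\kappa$. Take $S_B(m|w)=\sum_{x'}p(x'|w)\rho(m|x')$. Convexity and data processing give
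$$\|P-Q\|\le\mathbb E\|\rho(\cdot|X)-\rho(\cdot|X')\|\le\mathbb E\|p_{W|X}(\cdot|X)-p_{W|X}(\cdot|X')\|=\kappa.$$
The error is at most $2\kappa$ by (2).

For a deterministic function, $\|\mu_0^n-\mu_1^n\|=1-(1-\kappa)^n$, which proves the last statement. ∎

The formula extends to inputs whose density with respect to a product distribution is bounded above and below. The loss does not grow with $n$.

**Theorem 7.** *Let $p$ and $\tilde p$ have the same conditional law of $Z$, and suppose $\tilde p_{XY}\ge\alpha\,p_{XY}$ with $\alpha>0$. Then $\varepsilon(\tilde p^n)\ge\frac\alpha8\,\varepsilon(p^n)$ for every $n$.*

*Proof.* Fix the triples $(X_i,Y_i,Z_i)$ in some coordinates of a coloring, and marginalize its decoder to the other coordinates. This gives a coloring of those coordinates, whose cost is on average no larger. In particular, $\gamma(p^k)$ is nondecreasing in $k$. Taking products of colorings shows that it is subadditive. Hence $\gamma(p^n)\le(2n/k)\gamma(p^k)$ for $1\le k\le n$.

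Write $\tilde p$ as a mixture in which $p$ has weight $\alpha$. Condition on which coordinates were drawn from $p$, and fix the others. With $B\sim\mathrm{Bin}(n,\alpha)$ and $\gamma(p^0)=0$,
$$\gamma(\tilde p^n)\ge\mathbb E\,\gamma(p^B)\ge\frac{\mathbb EB}{2n}\,\gamma(p^n)=\frac\alpha2\,\gamma(p^n).$$
Now apply Theorem 1. ∎

### B. Correlated Inputs

Consider a graph whose edges are marked positive or negative and carry weights that sum to one. Bob's input is a random edge, and Alice's input is a uniformly random endpoint of it. On a positive edge the output is $0$. On a negative edge it is one bit that identifies Alice's endpoint. This is a deterministic Boolean function.

Fix $f$ and optimize $g$ and $D$ edge by edge. A positive edge whose endpoints have different colors costs half its weight. So does a negative edge whose endpoints have the same color. All other edges cost nothing. Thus $2\gamma(p)$ is exactly the minimum disagreement in weighted correlation clustering.

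That problem is equivalent in approximability to minimum multicut [17], which, under the Unique Games Conjecture, is NP-hard to approximate within any constant factor [18]. By Theorem 1, the same hardness holds for $\varepsilon(p)$. In contrast, Theorem 6 gives a constant-factor approximation in polynomial time for independent inputs.

For $N\ge2$, let $p_N$ be the problem on the vertex set $\mathbb Z_{2N}$ with positive edges $\{x,x+1\}$, each of weight $1/(4N)$, and negative edges $\{x,x+N\}$, each of weight $1/(2N)$.

**Theorem 8.** *We have $\frac1{12N}\le\Delta(p_N)\le\frac1{4N}$. Uniformly in $n\ge1$ and $N\ge2$,*
$$K_n(p_N)=\Theta\Big(\frac{\sqrt n}{N}+\frac n{N^2}\Big).$$

*Proof.* A nonconstant $f$ cuts at least two positive edges, and a constant $f$ violates every negative edge. The partition into two half-cycles cuts two positive edges and violates no negative edge. Hence $\gamma(p_N)=1/(4N)$. Theorem 1 gives the bounds on $\Delta$, and Theorem 5 gives the lower bound on $K_n$.

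For the upper bound, take $q_{XYZ}=p_N$ and $U=X+\xi$. Here $\xi$ is independent noise with law $\nu(k)=\frac2N\sin^2\frac{\pi k}N$ on $\{1,\dots,N-1\}$; the same profile is used in [19]. Clearly $I(U;W|X)=0$. On a negative edge $(Y,U)$ determines $X$, and on a positive edge $Z$ is constant. Hence $I(X;Z|Y,U)=0$.

Only positive edges contribute to $I(U;X|W)$. On such an edge the contribution is the Jensen–Shannon divergence between $\nu$ and its shift by one. Bounding relative entropy by $\chi^2$ shows that this is at most
$$\frac12\sum_k\frac{(\nu(k)-\nu(k+1))^2}{\nu(k)+\nu(k+1)}\le\sum_k\Big(\sqrt{\nu(k)}-\sqrt{\nu(k+1)}\Big)^2=4\sin^2\frac\pi{2N}.$$
So $\tau(p_N)\le\pi^2/(2N^2)$, and Theorem 3 completes the proof. ∎

Repeating the optimal coloring gives error $1-(1-\frac1{4N})^n$, so it handles only $O(N)$ instances. Adding noise to Alice's message raises this to $\Theta(N^2)$, although the function is deterministic.

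**Remark 1.** On continuous alphabets, vanishing error no longer implies perfect security. Take the vertex set $\mathbb R/\mathbb Z$ with uniform measure. Use positive edges $\{x,x+\alpha\}$, where $\alpha$ is irrational, and negative edges $\{x,x+\frac12\}$, each kind with total weight $1/2$.

Perfect privacy forces the law of the transcript given $X=x$ to be invariant under rotation by $\alpha$. By ergodicity it is then almost everywhere constant, so correctness fails. However, for odd $k$ the one-bit message $\mathbf 1\{kx\bmod1<\frac12\}$ separates every negative edge. It cuts a positive edge with probability $2\,\mathrm{dist}(k\alpha,\mathbb Z)$, which can be made arbitrarily small.

**Remark 2.** For an individual problem with arbitrary correlated inputs and $n\tau\le1$, our bounds place $\varepsilon(p^n)$ between constant multiples of $\max\{\sqrt n\Delta,n\tau\}$ and $\min\{n\Delta,\sqrt{n\tau}\}$. We have not determined its exact order within this range.

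## References

[1] A. C. Yao, "Protocols for secure computations," FOCS, 1982.

[2] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, 1992.

[3] D. Beaver, "Perfect privacy for two-party protocols," DIMACS Workshop on Distributed Computing and Cryptography, 1989.

[4] H. K. Maji, M. Prabhakaran, and M. Rosulek, "Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation," TCC, 2009.

[5] J. Kilian, "More general completeness theorems for secure two-party computation," STOC, 2000.

[6] D. Data, "Secure computation of randomized functions," ISIT, 2016; arXiv:1601.06562.

[7] D. Data and V. M. Prabhakaran, "Secure computation of randomized functions: Further results," arXiv:1705.07081.

[8] D. Data, G. R. Kurri, J. Ravi, and V. M. Prabhakaran, "Interactive secure function computation," *IEEE Trans. Inf. Theory*, 2020; arXiv:1812.03838.

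[9] S. Basu, H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Geometry of secure two-party computation," FOCS, 2022.

[10] R. Raz, "A counterexample to strong parallel repetition," FOCS, 2008.

[11] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, "Rounding parallel repetitions of unique games," FOCS, 2008.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," STOC, 2014; arXiv:1305.1979.

[13] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, 2009.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020; arXiv:1805.04625.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[16] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

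[17] E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica, "Correlation clustering in general weighted graphs," *Theoret. Comput. Sci.*, 2006.

[18] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar, "On the hardness of approximating multicut and sparsest-cut," *Comput. Complexity*, 2006.

[19] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," FOCS, 2008.

[20] A. Kontorovich, "On the tensorization of the variational distance," arXiv:2409.10368.

## Appendix A. Proof Omitted from Section IV

We use one external inequality.

**Lemma 2** (Kontorovich [20, Theorem 1]). *For distributions $\mu_i,\nu_i$ on finite sets, with $t_i=\|\mu_i-\nu_i\|$,*
$$\Big\|\bigotimes_i\mu_i-\bigotimes_i\nu_i\Big\|\ge\tfrac16\min\{1,\|t\|_2\}.$$

*Proof of Lemma 1.* Let $(f,g,D)$ be an optimal coloring of $p^n$, and put $\beta=12\gamma(p^n)\le1/64$. Throughout, $(X^n,W^n)\sim p^n$. We extract random partial colorings of a single coordinate and then merge them.

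**Step 1: making the decoder a product.** Let
$$e(x^n,y^n)=\|p^n(\cdot|x^n,y^n)-D(\cdot|y^n,f(x^n))\|.$$
For each pair $(y^n,m)$ that can occur, choose $\hat x^n$ minimizing $e(\cdot,y^n)$ among the inputs of color $m$ with $p^n(\hat x^n,y^n)>0$. Put
$$D_i(\cdot|y^n,m)=p(\cdot|\hat x_i,y_i),\qquad t_i=\|p(\cdot|X_i,Y_i)-D_i(\cdot|Y^n,f(X^n))\|.$$
The product distributions $p^n(\cdot|X^n,Y^n)$ and $p^n(\cdot|\hat x^n,Y^n)$ are within $2e$ of each other, where $e=e(X^n,Y^n)$. Lemma 2 gives $\min\{1,\|t\|_2\}\le12e$.

Define the events
$$G=\{f(X^n)=g(W^n),\ e<1/12\},\qquad G_m=G\cap\{f(X^n)=m\}.$$
By the Markov and Cauchy–Schwarz inequalities,
$$\Pr[G^c]\le\beta,\qquad\mathbb E\Big[\mathbf 1_G\sum_it_i\Big]\le\sqrt n\,\beta.\tag{8}$$

**Step 2: predicting the color from one coordinate.** Let $J$ be an independent uniform index. Put $C=(J,X^{<J},W^{>J})$ and $(X,W)=(X_J,W_J)$. Then $(X,W)\sim p$, independently of $C$. Define three subprobability vectors, indexed by colors:
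$$a_m=\Pr[G_m|C,X],\qquad b_m=\Pr[G_m|C,W],\qquad v_m=\Pr[G_m|C,X,W].$$
We claim that
$$\mathbb E\|v-a\|_2^2\le\beta/n,\qquad\mathbb E\|v-b\|_2^2\le\beta/n.\tag{9}$$

Consider the martingale $N_i=\Pr[G_m|X^n,W^{>i}]$, with $i$ decreasing from $n$ to $0$. Given $(X^{\le i},W^{>i})$, the variables $X^{>i}$ are independent of $W_i$. So when $J=i$,
$$v_m-a_m=\mathbb E[N_{i-1}-N_i\,|\,X^{\le i},W^{\ge i}].$$
Jensen's inequality and orthogonality of martingale increments give
$$n\,\mathbb E(v_m-a_m)^2\le\mathbb E\,\mathrm{Var}(\mathbf 1_{G_m}|X^n).$$
Given $X^n$, only $m=f(X^n)$ contributes. The sum over $m$ is therefore $\mathbb E\,\mathrm{Var}(\mathbf 1_G|X^n)\le\beta$. The second bound in (9) follows in the same way from the martingale $\Pr[G_m|W^n,X^{\le i}]$, since $G_m=G\cap\{g(W^n)=m\}$.

We also have
$$1-\|a\|_\infty\le2\Pr[G^c|C,X],\qquad1-\|b\|_\infty\le2\Pr[G^c|C,W].\tag{10}$$
Indeed, given $(C,X)$, the variables $X^{>J}$ and $W^{\le J}$ are independent. So $f(X^n)$ and $g(W^n)$ are conditionally independent, and
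$$\max_m\Pr[f=m|C,X]\ge\Pr[f=g|C,X]\ge1-\Pr[G^c|C,X].$$
Finally, $a_m\ge\Pr[f=m|C,X]-\Pr[G^c|C,X]$. The argument for $b$ is the same.

**Step 3: rounding.** Let $\theta$ be independent and uniform on $(3/4,7/8)$. For a subprobability vector $u$, let $\mathrm{lab}(u)$ be the unique $m$ with $u_m>\theta$, or $\bot$ if there is none. For two such vectors at Euclidean distance $\zeta$,
$$\Pr_\theta[\mathrm{lab}(u)\ne\mathrm{lab}(u')]\le16\,\zeta\,\mathbf 1\{\|u\|_\infty<15/16\}+256\,\zeta^2.$$
To see this, note that different labels require $\theta$ to lie between $u_m$ and $u'_m$ for some $m$ with $\max\{u_m,u_m'\}>3/4$. There are at most two such $m$, so the probability is at most $16\zeta$. If $\|u\|_\infty\ge15/16$, the labels agree unless $\zeta>1/16$.

By (8) and (10), $\Pr[\|a\|_\infty<15/16]\le32\beta$. Then (9) and Cauchy–Schwarz give
$$\Pr[\mathrm{lab}(a)\ne\mathrm{lab}(v)]\le16\sqrt{32\beta\cdot\beta/n}+256\beta/n\le347\beta/\sqrt n.\tag{11}$$
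The same bound holds with $b$ in place of $a$.

**Step 4: a decoder for one coordinate.** Let
$$T_m(c,x,w)=\mathbb E[\mathbf 1_{G_m}t_J\,|\,C=c,X=x,W=w].$$
Fix $c,m,y$. Call $(x,z)$ *eligible* if $p(x,y,z)>0$ and $v_m(c,x,y,z)>3/4$.

Given $C=c$, the unrevealed variables $(W^{<J},X^{>J})$ are independent of $(X,W)$. Complete two eligible pairs $(x,z)$ and $(\tilde x,\tilde z)$ using the same sample of these variables. With probability more than $1/2$, both completions lie in $G_m$. They then have the same color and the same $Y^n$, and hence the same $D_J$. The triangle inequality, averaged over this event, gives
$$\|p(\cdot|x,y)-p(\cdot|\tilde x,y)\|\le2T_m(c,x,y,z)+2T_m(c,\tilde x,y,\tilde z).$$

Choose an eligible $(\tilde x,\tilde z)$ that minimizes $T_m$, and set $\tilde D_c(\cdot|y,m)=p(\cdot|\tilde x,y)$. If no pair is eligible, choose $\tilde D_c(\cdot|y,m)$ arbitrarily. Every eligible pair satisfies
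$$\|p(\cdot|x,y)-\tilde D_c(\cdot|y,m)\|\le4T_m(c,x,y,z).\tag{12}$$
Also, $\sum_m\mathbb E\,T_m\le\beta/\sqrt n$ by (8).

Each *seed* $s=(c,\theta)$ now gives partial maps $f_s(x)=\mathrm{lab}(a(c,x))$ and $g_s(w)=\mathrm{lab}(b(c,w))$, and the decoder $\tilde D_c$. Define its loss by
$$\lambda_s(x,w)=\begin{cases}0,&f_s(x)=g_s(w)=\bot,\\ \|p(\cdot|x,y)-\tilde D_c(\cdot|y,m)\|,&f_s(x)=g_s(w)=m\neq\bot,\\ 2,&f_s(x)\ne g_s(w).\end{cases}$$
If $a$, $b$ and $v$ all have the label $m\ne\bot$, then $(X,Z)$ is eligible. So (11) and (12) give
$$\mathbb E\,\lambda_s(X,W)\le(2\cdot2\cdot347+4)\,\beta/\sqrt n=1392\,\beta/\sqrt n.\tag{13}$$

**Step 5: almost every input is often colored.** Let $\pi(x)=\Pr_s[f_s(x)\ne\bot]$ and $\varphi(x)=\frac1n\sum_i\Pr[G^c|X_i=x]$. By (10) and Markov's inequality,
$$1-\pi(x)\le\Pr[\|a\|_\infty<7/8\mid X=x]\le16\,\varphi(x).$$
The variables $\Pr[G^c|X_i]-\Pr[G^c]$ are projections of $\mathbf 1_{G^c}$ onto mutually orthogonal subspaces, so their variances add up to at most $\beta$. By convexity, $\mathrm{Var}\,\varphi(X)\le\beta/n$. Also $\mathbb E\varphi(X)\le1/64$. Chebyshev's inequality gives
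$$\Pr[\pi(X)<1/2]\le\Pr[\varphi(X)>1/32]\le4096\,\beta/n.\tag{14}$$

**Step 6: merging.** Draw independent seeds $s_1,s_2,\dots$. Give $x$ the color $(k,f_{s_k}(x))$, where $k$ is the first index with $f_{s_k}(x)\ne\bot$, or a default color if there is no such index. Color $w$ in the same way using $g_{s_k}$. On the color $(k,m)$, use the decoder of the seed $s_k$ with color $m$.

The contribution of a pair $(x,w)$ to the cost is always at most $2$. It is also at most $\lambda_{s_k}(x,w)$, where $s_k$ is the first seed that colors $x$ or $w$. The loss vanishes for seeds that color neither. So when $\pi(x)>0$, the expected contribution is at most $\mathbb E_s\lambda_s(x,w)/\pi(x)$.

By (13) and (14), some choice of seeds gives a coloring of $p$ with cost at most
$$\frac{2\cdot1392\,\beta}{\sqrt n}+\frac{2\cdot4096\,\beta}n\le\frac{11000\,\beta}{\sqrt n}=\frac{132000\,\gamma(p^n)}{\sqrt n}.\qquad∎$$
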